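\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bJ}{\mathbb{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\piS}{\pi^*}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\Tm}{T_{\max}}
\newcommand{\epsb}{\varepsilon_{\mathrm{bias}}}
\newcommand{\epsap}{\varepsilon_{\mathrm{app}}}

\title{Primal-Dual Natural Actor-Critic Without Bias Analysis:\\
A Short Proof for Constrained Multi-Objective Average-Reward RL}
\author{Claude}
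\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In constrained multi-objective reinforcement learning (RL), an agent maximizes a concave function of several average rewards while keeping a concave function of several average costs nonnegative. Naskar, Ganesh and Aggarwal gave a primal-dual natural actor-critic method for this problem, with optimality gap and constraint violation $\tO(1/\sqrt T+\sqrt{\epsb}+\sqrt{\epsap})$. We prove both bounds in about one page, without analyzing any estimator. A recent observation on unconstrained RL, applied to the Lagrangian and then at the Slater point, shows that the hypotheses make every policy in the class $\cO(\sqrt{\epsb})$-optimal and $\cO(\sqrt{\epsb})$-feasible. As a complement, we give a short analysis of the algorithm itself, for slightly longer inner loops, in which the policy approximation error is measured only along the iterates.
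\end{abstract}

\section{Introduction}

A controller that runs indefinitely often has to trade several long-run quantities against each other, such as throughput and fairness, within a safety budget. Concave scalarization models this as the maximization of $f(\bJ^\pi_r)$ subject to $g(\bJ^\pi_c)\ge0$, where $\bJ^\pi_r$ and $\bJ^\pi_c$ are the vectors of average rewards and costs of a policy $\pi$. For parametrized policies, Naskar, Ganesh and Aggarwal~\cite{source} proposed a primal-dual natural actor-critic algorithm built on multi-level Monte Carlo (MLMC) estimates. Their main theorem bounds its optimality gap and its constraint violation by $\tO(1/\sqrt T)$, up to a policy approximation error $\sqrt{\epsb}$ and a critic approximation error $\sqrt{\epsap}$.

Their proof follows bias and variance through three subroutines, feeds the result into a primal regret bound, and adds two dual regret bounds. It imports from~\cite{xu} a theorem on biased linear recursions, the MLMC bounds, and a lemma that extracts the constraint violation. We show that the theorem can be proved without these tools (see Table~\ref{tab:comparison}).

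\begin{table}[t]
\centering\small
\begin{tabular}{lcccl}
\toprule
\textbf{Result}&\textbf{Concave}&\textbf{Constr.}&\textbf{Regret bounds}&\textbf{Estimators analyzed}\\
\midrule
\cite[Theorem 1]{source}&yes&yes&three&scalar, critic, NPG\\
\cite[Corollary 3.6]{beyond}&no&no&none&none\\
\midrule
\textbf{Theorem~\ref{thm:main} (this work)}&yes&yes&none&none\\
\bottomrule
\end{tabular}
\caption{\small Scope and ingredients of the closest proofs. NPG stands for natural policy gradient.}
\label{tab:comparison}
\end{table}

Our starting point is due to Naskar, Ganesh, Saxena, Mondal and Aggarwal~\cite{beyond}. For a single reward and no constraint, they noticed that the usual uniform assumptions already make every policy in the class nearly optimal. Their reasoning carries over to the Lagrangian, and this gives the objective bound. The constraint needs a further step, because an infeasible policy can offset its violation by a large objective, and because the cap $2/\delta$ on the multiplier takes no account of the scale of $f$. Our contributions are the following.
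\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{A one-page proof.} We prove the main theorem of~\cite{source}, with its own parameter choices, from three elementary lemmas (Section~\ref{s:proof}). To handle the constraint, we apply the objective bound at the Slater point. This shows that feasibility can be restored at little cost, whatever the scale of $f$.
\item \textbf{A stronger conclusion.} Both bounds hold surely at every iterate, with no term in $T$, $\epsap$ or the mixing time.
\item \textbf{A direct analysis of the algorithm.} Theorem~\ref{thm:direct} drops the uniform bound on the policy approximation error. Its proof writes the actor's step as a sum of products of three independent factors. It is not needed for Theorem~\ref{thm:main}.
\end{itemize}

\section{Related works}

\paragraph{Average-Reward Constrained RL.}
The analysis in~\cite{source} extends that of Xu et al.~\cite{xu}, who treat one reward and one cost. A later paper~\cite{neural} follows the same plan with a neural critic. Constraint violation is commonly extracted from a Lagrangian bound by strong duality~\cite{ding}. Lemma~\ref{lem:violation} is the elementary mixing argument behind that step, and rests on the convexity of the set of occupancy measures~\cite{altman}.

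\paragraph{Concave Scalarized Multi-Objective RL.}
The tabular constrained problem is studied in~\cite{concave}. For discounted problems without constraints, Ganesh and Aggarwal~\cite{barrier} control the scalarization bias by MLMC. We know of no proof other than that of~\cite{source} for the parametrized, constrained, average-reward problem.

\paragraph{Fisher Non-Degenerate Policies.}
Lemma~\ref{lem:domination} is the scalarized form of a standard inequality~\cite{akl,liu}, and is implicit in~\cite{source}. The closest earlier work is~\cite[Theorem 3.5 and Corollary 3.6]{beyond}, which combines such an inequality with Ekeland's principle~\cite{ekeland}. Lemma~\ref{lem:lagrange} is their argument applied to the Lagrangian. We replace the appeal to Ekeland's principle by its classical finite-dimensional proof~\cite{hu}.

\section{Problem setup}

We work with finite state and action spaces $\cS$ and $\cA$, a transition kernel $\cP$, an initial distribution $\rho$, rewards $r_1,\dots,r_M:\cS\times\cA\to[0,1]$ and costs $c_1,\dots,c_N:\cS\times\cA\to[-1,1]$. The letter $u$ ranges over these $M+N$ functions. Assumptions are numbered as in~\cite{source}.

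\begin{assump}[Ergodicity]\label{a:erg}
Each stationary policy induces an irreducible aperiodic chain on $\cS$.
\end{assump}

Let $d^\pi$ be the stationary distribution of this chain, and let $\nu^\pi(s,a):=d^\pi(s)\pi(a|s)$. We write $\bE_\pi$ for the expectation over a transition $z=(s,a,s')$ with $(s,a)\sim\nu^\pi$ and $s'\sim\cP(\cdot|s,a)$. Under $\bE_\pi$, both $s$ and $s'$ have law $d^\pi$. The long-run averages $J^\pi_u:=\bE_\pi[u]$ form vectors $\bJ^\pi_r$ and $\bJ^\pi_c$. Given concave functions $f$ and $g$, put
\[
f^\pi:=f(\bJ^\pi_r),\qquad g^\pi:=g(\bJ^\pi_c).
\]
Let $\piS$ maximize $f^\pi$ over all stationary policies with $g^\pi\ge0$, and let $f^*:=f^{\piS}$.

The agent uses positive, differentiably parametrized policies $\pi_\theta$, $\theta\in\Theta$, and we abbreviate $\pi_\theta$ to $\theta$ in indices. Except in Theorem~\ref{thm:direct}, $\Theta=\bR^d$ (see Remark~\ref{rem:domain}). Each $J^\theta_u$ is differentiable in $\theta$, since $d^\theta$ solves a nonsingular linear system with differentiable coefficients.

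\begin{assump}[Slater condition]\label{a:slater}
Some $\bar\theta\in\Theta$ satisfies $g^{\bar\theta}>\delta$, where $\delta>0$.
\end{assump}

\begin{assump}[Smoothness]\label{a:smooth}
The gradients of $f$ and $g$ are Lipschitz on $[0,1]^M$ and $[-1,1]^N$, respectively.
\end{assump}

\paragraph{Primal-dual Natural Policy Gradient:}
The Lagrangian, the score and the Fisher matrix are
\[
\cL(\theta,\lambda):=f^\theta+\lambda g^\theta,\qquad
\psi_\theta(s,a):=\nabla_\theta\ln\pi_\theta(a|s),\qquad
F(\theta):=\bE_\theta[\psi_\theta\psi_\theta^\top].
\]
The NPG direction is $w^*_{\theta,\lambda}:=F(\theta)^{\dagger}\nabla_\theta\cL(\theta,\lambda)$. The advantage of $u$ is
\begin{equation}\label{e:adv}
A^\theta_u(s,a):=u(s,a)-J^\theta_u+\bE_{s'\sim\cP(\cdot|s,a)}[V^\theta_u(s')]-V^\theta_u(s),
\end{equation}
where the value function $V^\theta_u$ solves the Bellman equation $\sum_a\pi_\theta(a|s)A^\theta_u(s,a)=0$ for all $s$. We combine the advantages with the weights given by the chain rule:
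\[
A^{\theta,\lambda}:=\sum_up_uA^\theta_u,\qquad
p_{r_m}:=\partial_mf(\bJ^\theta_r),\qquad
p_{c_n}:=\lambda\,\partial_ng(\bJ^\theta_c).
\]

\section{Algorithm}\label{s:algorithm}

We recall the algorithm of~\cite{source}. Starting from $\theta_0\in\Theta$ and $\lambda_0\in[0,2/\delta]$, it performs $K$ updates
\begin{equation}\label{e:update}
\theta_{k+1}=\theta_k+\alpha w_k,\qquad
\lambda_{k+1}=\Pi_{[0,2/\delta]}(\lambda_k-\beta g_k),
\end{equation}
where $\Pi$ denotes projection. The estimates $w_k$ and $g_k$ are built at $(\theta,\lambda)=(\theta_k,\lambda_k)$ as follows. These details are used only for Theorem~\ref{thm:direct}.

\paragraph{Critic Estimation:}
Given feature vectors $\phi(s)$ and a constant $c_\gamma>0$, let
\[
P(z):=\begin{bmatrix}c_\gamma&0\\ \phi(s)&\phi(s)(\phi(s)-\phi(s'))^\top\end{bmatrix},\qquad
q_u(z):=u(s,a)\begin{bmatrix}c_\gamma\\ \phi(s)\end{bmatrix}.
\]
The critic $\xi_u$ results from $H$ steps $\xi\leftarrow\xi+\gamma_\xi(\hat q_{u,h}-\hat P_h\xi)$, started at $0$. Here $\hat q_{u,h}$ and $\hat P_h$ estimate $\bE_\theta[q_u]$ and $\bE_\theta[P]$.

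\paragraph{NPG Estimation:}
Let $B_u(z):=\psi_\theta(s,a)\,[\,u(s,a),\ -1,\ (\phi(s')-\phi(s))^\top]$, and let $[1;\xi]$ be the column vector $\xi$ with a $1$ prepended. Thus $B_u(z)[1;\xi_u]$ is the score times the temporal-difference error. The vector $w_k$ results from $H$ steps
\begin{equation}\label{e:npg}
w\leftarrow w+\gamma_w\Big(\sum_u\hat p_u\hat B_{u,h}[1;\xi_u]-\hat F_hw\Big),
\end{equation}
started at $0$. Here $\hat p_u$, $\hat B_{u,h}$ and $\hat F_h$ estimate $p_u$, $\bE_\theta[B_u]$ and $F(\theta)$.

\paragraph{MLMC-Based Estimation:}
Each hatted quantity, and also the estimate $g_k$ of $g^\theta$, has a target of the form $\chi(\bE_\theta[X])$. Here $X$ is a function of a transition, and $\chi$ is the identity, $g$, $\partial_mf$ or $\lambda\partial_ng$. Let $X_n$ be the average of $X$ over the first $n$ transitions of a $\pi_\theta$-trajectory, and draw $Q$ independently with $\Pr(Q=j)=2^{-j}$ for $j\ge1$. The estimate is
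\begin{equation}\label{e:mlmc}
\chi(X_1)+\mathbf 1_{\{2^Q\le\Tm\}}\,2^Q\big(\chi(X_{2^Q})-\chi(X_{2^{Q-1}})\big).
\end{equation}
One trajectory supplies $g_k$ and all the $\hat p_u$. Each of the $2H$ inner steps uses another, with its own $Q$. Every trajectory starts afresh from $\rho$.

\section{Main results}

The remaining assumptions are imposed for all $\theta,\theta'\in\Theta$, $\lambda\in[0,2/\delta]$, $(s,a)$ and $u$, with positive constants.

\begin{assump}\label{a:score}
$\|\psi_\theta(s,a)\|\le G_1$ and $\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le G_2\|\theta-\theta'\|$.
\end{assump}

\begin{assump}\label{a:fisher}
$F(\theta)\succeq\mu_FI$.
\end{assump}

\begin{assump}\label{a:bias}
$\cE(\theta,\lambda):=\bE_{\piS}\big[(A^{\theta,\lambda}-\psi_\theta^\top w^*_{\theta,\lambda})^2\big]\le\epsb$.
\end{assump}

\begin{assump}\label{a:feature}
$\|\phi(s)\|\le1$, and $D:=\bE_\theta[\phi(s)(\phi(s)-\phi(s'))^\top]$ satisfies $\zeta^\top D\zeta\ge\mu_\phi\|\zeta\|^2$ for all $\zeta$.
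\end{assump}

\begin{assump}\label{a:app}
$\min_\zeta\frac12\bE_\theta\big[(V^\theta_u(s)-\phi(s)^\top\zeta)^2\big]\le\epsap$.
\end{assump}

Two points in the hypotheses of~\cite{source} need interpretation. In both we follow what its proof uses.

\begin{remark}[\textbf{Parameter set}]\label{rem:domain}
The paper~\cite{source} writes $\Theta\subset\bR^d$. However, it applies the assumptions at every iterate, does not project $\theta_k$, and has no hypothesis confining $\theta_k$ to a smaller set. We therefore take $\Theta=\bR^d$. Theorem~\ref{thm:direct} addresses smaller sets.
\end{remark}

\begin{remark}[\textbf{Transferred error}]\label{rem:bias}
Assumption~\ref{a:bias} is printed in~\cite{source} with a minimum over $w$. The version above, evaluated at $w^*_{\theta,\lambda}$, is the one used there (step (f) in the proof of its Lemma~1), and it matches~\cite{xu,neural}. With the minimum, the theorem would be false; see Appendix~\ref{app:example}.
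\end{remark}

The constants in $\cO$ and $\tO$ do not depend on $T$, $\epsb$ or $\epsap$, and $\tO$ hides powers of $\ln T$. The parameters prescribed in~\cite{source} are $H\asymp\ln T$ and
\begin{equation}\label{e:params}
\Tm=K=T,\qquad\alpha=\beta=\frac1{\sqrt T},\qquad
\gamma_w=\frac{2\ln T}{\mu_FH},\qquad\gamma_\xi=\frac{2\ln T}{\mu_\phi H}.
\end{equation}
The first assertion below is~\cite[Theorem 1]{source}, without its additional hypothesis that each $J^\theta_u$ is $L$-smooth.

\begin{theorem}[\textbf{Global convergence and constraint violation}]\label{thm:main}
Under Assumptions~\ref{a:erg}--\ref{a:app}, with the parameters~\eqref{e:params} and $H\asymp\ln T$, the iterates~\eqref{e:update} satisfy
\begin{equation}\label{e:rates}
\max\bigg\{f^*-\frac1K\sum_{k=0}^{K-1}\bE[f^{\theta_k}],\ \ -\frac1K\sum_{k=0}^{K-1}\bE[g^{\theta_k}]\bigg\}
\le\tO\Big(\frac1{\sqrt T}+\sqrt{\epsb}+\sqrt{\epsap}\Big).
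\end{equation}
In fact, let $C_g:=\max_{[-1,1]^N}|g|$. Then Assumptions~\ref{a:erg}--\ref{a:bias} alone imply
\begin{equation}\label{e:pointwise}
f^*-f^\theta\le\sqrt{\epsb}\qquad\text{and}\qquad-g^\theta\le C_g\sqrt{\epsb}\qquad\text{for every }\theta\in\bR^d.
\end{equation}
\end{theorem}

\begin{remark}[\textbf{What the rates certify}]
Since~\eqref{e:pointwise} holds at $\theta_0$, the bound~\eqref{e:rates} does not show that the algorithm improves on its initial policy. Thus the limitation found in~\cite{beyond} extends to scalarized objectives and to constraint violation.
\end{remark}

For this reason we add a result that does not use Assumption~\ref{a:bias}.

\begin{theorem}[\textbf{Error along the iterates}]\label{thm:direct}
Let $\Theta\subseteq\bR^d$ be convex and contain the iterates almost surely. Let Assumptions~\ref{a:erg}--\ref{a:fisher}, \ref{a:feature} and~\ref{a:app} hold, and take the parameters~\eqref{e:params} with $c_\gamma\ge(\mu_\phi+\mu_\phi^{-1})/2$. There is a constant $C_0$ such that, for large $T$ and $H\ge C_0\ln^2T$,
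\[
f^*-\frac1K\sum_{k=0}^{K-1}\bE[f^{\theta_k}]\le R,\qquad\text{where}\quad
R=\frac1K\sum_{k=0}^{K-1}\bE\sqrt{\cE(\theta_k,\lambda_k)}+\cO(\sqrt{\epsap})+\tO\Big(\frac1{\sqrt T}\Big).
\]
If $f$ is scaled so that $f^*-f^{\bar\theta}\le1$, then also $-\frac1K\sum_{k<K}\bE[g^{\theta_k}]\le\delta R$.
\end{theorem}

\begin{remark}[\textbf{Inner loops}]
The argument of~\cite{source} also needs $H$ of order at least $\ln^2T$. Its Lemma~2 requires the inner stepsize times a variance bound of order $\ln T$ to be small, while $H\asymp\ln T$ makes the stepsize constant. Our proof of Theorem~\ref{thm:main} is valid for every $H$, so it closes this gap. For a proper subset $\Theta$ with $H\asymp\ln T$ we make no claim. In Theorem~\ref{thm:direct}, $C_0$ depends on the mixing time, but $H=\lceil\ln^3T\rceil$ is admissible once $\ln T\ge C_0$. The choice of $c_\gamma$ in~\cite{source} meets our condition.
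\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{s:proof}

This section contains the whole proof, in four steps.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Bound the Lagrange error $f^*-\cL(\theta,\lambda)$ in terms of the NPG direction.
\item Remove the NPG term by moving to a nearly stationary point whose error is at least as large.
\item Convert Lagrange error into constraint violation by mixing with the Slater policy.
\item Take $\lambda=0$, and then $\lambda=2/\delta$.
\end{enumerate}

\paragraph{Step 1. Lagrange error and the NPG direction:}

\begin{lemma}\label{lem:domination}
For all $\theta\in\Theta$ and $\lambda\ge0$,
\[
f^*-\cL(\theta,\lambda)\le\bE_{\piS}[\psi_\theta]^\top w^*_{\theta,\lambda}+\sqrt{\cE(\theta,\lambda)}.
\]
\end{lemma}
\begin{proof}
Under $\bE_{\piS}$ the two value terms in~\eqref{e:adv} cancel, so $\bE_{\piS}[A^\theta_u]=J^{\piS}_u-J^\theta_u$. Since $g^{\piS}\ge0$ and $f,g$ are concave,
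\[
f^*-\cL(\theta,\lambda)\le(f^*-f^\theta)+\lambda(g^{\piS}-g^\theta)
\le\sum_up_u(J^{\piS}_u-J^\theta_u)=\bE_{\piS}[A^{\theta,\lambda}].
\]
By Cauchy--Schwarz, $\bE_{\piS}[A^{\theta,\lambda}-\psi_\theta^\top w^*_{\theta,\lambda}]\le\sqrt{\cE(\theta,\lambda)}$.
\end{proof}

\paragraph{Step 2. Removing the NPG term:}

\begin{lemma}\label{lem:lagrange}
For all $\theta\in\bR^d$ and $\lambda\in[0,2/\delta]$, we have $f^*-\cL(\theta,\lambda)\le\sqrt{\epsb}$.
\end{lemma}
\begin{proof}
The function $\ell:=\cL(\cdot,\lambda)$ is differentiable. It is bounded, because $f$ and $g$ are continuous on their cubes. So for $t>0$, the function $y\mapsto\ell(y)+t\|y-\theta\|$ attains its minimum over $\bR^d$ at some $x$. Comparison with $y=\theta$ gives $\ell(x)\le\ell(\theta)$. Comparison with an arbitrary $y$ gives $\ell(y)\ge\ell(x)-t\|y-x\|$, and hence $\|\nabla\ell(x)\|\le t$. By Assumption~\ref{a:fisher}, $\|w^*_{x,\lambda}\|\le t/\mu_F$. Lemma~\ref{lem:domination} at $x$, with Assumptions~\ref{a:score} and~\ref{a:bias}, now yields
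\[
f^*-\ell(\theta)\le f^*-\ell(x)\le G_1t/\mu_F+\sqrt{\epsb}.
\]
Let $t\downarrow0$.
\end{proof}

\paragraph{Step 3. From Lagrange error to constraint violation:}
We allow a random parameter here, so that the lemma also serves Theorem~\ref{thm:direct}.

\begin{lemma}\label{lem:violation}
Suppose that $f^*-f^{\bar\theta}\le1$. If a random $\theta\in\Theta$ satisfies $f^*-\bE[\cL(\theta,2/\delta)]\le\epsilon$ with $\epsilon\ge0$, then $-\bE[g^\theta]\le\delta\epsilon$.
\end{lemma}
\begin{proof}
We may assume that $v:=-\bE[g^\theta]$ is positive. Consider the distribution
\[
\nu:=\frac{\delta\,\bE[\nu^\theta]+v\,\nu^{\bar\theta}}{\delta+v}.
\]
It inherits the linear equations $\sum_a\nu(s',a)=\sum_{s,a}\nu(s,a)\cP(s'|s,a)$ from its components. These say that its state marginal is stationary for the policy $\pi(a|s)\propto\nu(s,a)$, so $\nu=\nu^\pi$. Jensen's inequality gives $(\delta+v)g^\pi\ge-\delta v+v\delta=0$. Thus $\pi$ is feasible, and Jensen's inequality for $f$ gives
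\[
(\delta+v)f^*\ge(\delta+v)f^\pi\ge\delta\,\bE[f^\theta]+v(f^*-1).
\]
That is, $f^*-\bE[f^\theta]\ge-v/\delta$. Therefore $\epsilon\ge f^*-\bE[f^\theta]+2v/\delta\ge v/\delta$.
\end{proof}

\paragraph{Step 4. Global convergence and constraint violation:}
Lemma~\ref{lem:lagrange} with $\lambda=0$ is the first bound in~\eqref{e:pointwise}. The second is trivial if $\epsb>1$. If $\epsb\le1$, the first bound at the Slater point gives $f^*-f^{\bar\theta}\le1$. Lemma~\ref{lem:lagrange} with $\lambda=2/\delta$ and Lemma~\ref{lem:violation} then give $-g^\theta\le\delta\sqrt{\epsb}$. Since $\delta<g^{\bar\theta}\le C_g$, this proves~\eqref{e:pointwise}. Setting $\theta=\theta_k$ and averaging gives~\eqref{e:rates}.\qed

\section{Conclusions}

The guarantees of~\cite{source} follow from concavity, one penalized minimization and one mixture of occupancy measures. The proof is short because the uniform assumptions on the policy class are very strong: they impose the conclusion on every policy. Theorem~\ref{thm:direct} gives a bound that depends on the run of the algorithm. It would be useful to find policy classes for which the error along the iterates can be shown to be small.

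\begin{thebibliography}{99}\small
\bibitem{akl} A.~Agarwal, S.~M.~Kakade, J.~D.~Lee and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR} 22, 2021.
\bibitem{concave} M.~Agarwal, Q.~Bai and V.~Aggarwal. Concave utility reinforcement learning with zero-constraint violations. \emph{TMLR}, 2022.
\bibitem{altman} E.~Altman. \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.
\bibitem{bg} J.~H.~Blanchet and P.~W.~Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. \emph{Winter Simulation Conference}, 2015.
\bibitem{ding} D.~Ding, K.~Zhang, T.~Ba\c{s}ar and M.~R.~Jovanovi\'c. Natural policy gradient primal-dual method for constrained Markov decision processes. \emph{NeurIPS}, 2020.
\bibitem{dl} R.~Dorfman and K.~Y.~Levy. Adapting to mixing time in stochastic optimization with Markovian data. \emph{ICML}, 2022.
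\bibitem{ekeland} I.~Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.} 47:324--353, 1974.
\bibitem{barrier} S.~Ganesh and V.~Aggarwal. Breaking the bias barrier in concave multi-objective reinforcement learning. arXiv:2603.08518, 2026.
\bibitem{hu} J.-B.~Hiriart-Urruty. A short proof of the variational principle for approximate solutions of a minimization problem. \emph{Amer. Math. Monthly} 90, 1983.
\bibitem{lp} D.~A.~Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}, second edition. AMS, 2017.
\bibitem{liu} Y.~Liu, K.~Zhang, T.~Ba\c{s}ar and W.~Yin. An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. \emph{NeurIPS}, 2020.
\bibitem{ma} W.~U.~Mondal and V.~Aggarwal. Improved sample complexity analysis of natural policy gradient algorithm with general parameterization for infinite horizon discounted reward Markov decision processes. \emph{AISTATS}, 2024. arXiv:2310.11677.
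\bibitem{neural} A.~Naskar and V.~Aggarwal. Hierarchical multilevel Monte Carlo for order-optimal neural actor-critic in average-reward CMDPs. arXiv:2607.28390, 2026.
\bibitem{source} A.~Naskar, S.~Ganesh and V.~Aggarwal. Bias-controlled primal-dual natural actor-critic: Optimal rates for constrained multi-objective average-reward RL. arXiv preprint, June 2026.
\bibitem{beyond} A.~Naskar, S.~Ganesh, N.~Saxena, W.~U.~Mondal and V.~Aggarwal. Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297, 2026.
\bibitem{sutton} R.~S.~Sutton, D.~McAllester, S.~Singh and Y.~Mansour. Policy gradient methods for reinforcement learning with function approximation. \emph{NeurIPS}, 1999.
\bibitem{xu} Y.~Xu, S.~Ganesh, W.~U.~Mondal, Q.~Bai and V.~Aggarwal. Global convergence for average reward constrained MDPs with primal-dual actor critic algorithm. \emph{NeurIPS}, 2025. arXiv:2505.15138.
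\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:direct}: Analysis along the iterates}

We use two textbook facts. The first is the policy gradient theorem, $\nabla_\theta J^\theta_u=\bE_\theta[A^\theta_u\psi_\theta]$~\cite{sutton}. For the second, let $\tmix$ be a number of steps after which every policy's chain, from every state, is within total variation $1/4$ of stationarity. It exists by Assumption~\ref{a:erg} and compactness of the set of policies. Then the distance after $t$ steps is at most $2^{-\lfloor t/\tmix\rfloor}$~\cite[Section 4.5]{lp}.

In Steps 1--3 we condition on the history before iteration $k$ and put $(\theta,\lambda)=(\theta_k,\lambda_k)$. All constants are uniform in this history. Matrices carry the Frobenius norm.

\begin{definition}
For a random matrix $\hat Y$ and a deterministic $Y$ with $\|Y\|=\cO(1)$, write $\hat Y\approx Y$ if
\[
\|\bE\hat Y-Y\|=\tO(T^{-1/2})\qquad\text{and}\qquad\bE\|\hat Y\|^2=\tO(1).
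\]
\end{definition}

This relation is preserved by sums. It is also preserved by products of independent factors, since for these $\bE[\hat Y\hat Z]=\bE\hat Y\,\bE\hat Z$ and $\bE\|\hat Y\hat Z\|^2\le\bE\|\hat Y\|^2\,\bE\|\hat Z\|^2$.

\paragraph{Step 1. MLMC estimators:}
One standard calculation~\cite{bg,dl} covers all of them.

\begin{lemma}\label{lem:mlmc}
Each estimate $\hat Y$ of the form~\eqref{e:mlmc} in the algorithm satisfies $\hat Y\approx\chi(\bE_\theta[X])$ and $\bE\|\hat Y\|^2=\cO(\ln T)$.
\end{lemma}
\begin{proof}
In every case $X$ is bounded, and $\chi$ is bounded and Lipschitz on the convex hull of its range. Let $\bar X:=\bE_\theta[X]$, and let $z_0,z_1,\dots$ be the transitions. For $i<t$, conditioning on $z_0,\dots,z_i$ gives
\[
\bE\langle X(z_i)-\bar X,X(z_t)-\bar X\rangle=\cO\big(2^{-\lfloor(t-i-1)/\tmix\rfloor}\big).
\]
Summing over pairs gives $\bE\|X_n-\bar X\|^2=\cO(1/n)$, so $\bE\|\chi(X_n)-\chi(\bar X)\|^2=\cO(1/n)$. Let $j_*:=\lfloor\log_2T\rfloor$. The mean of~\eqref{e:mlmc} telescopes to $\bE\chi(X_{2^{j_*}})=\chi(\bar X)+\cO(T^{-1/2})$. Its second moment is at most
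\[
2\bE\|\chi(X_1)\|^2+2\sum_{j=1}^{j_*}2^j\,\bE\|\chi(X_{2^j})-\chi(X_{2^{j-1}})\|^2=\cO(\ln T).\qedhere
\]
\end{proof}

\paragraph{Step 2. Inner loops:}
As in~\cite{ma}, the mean of an inner iterate follows a noiseless recursion. The second moment only has to stay polylogarithmic.

\begin{lemma}\label{lem:linear}
Let $C,\mu>0$ and $\kappa\ge1/\mu$ be constants. Let $(\hat P_h,\hat q_h)$ be i.i.d.\ pairs of matrices with $\hat P_h\approx\bar P$, $\hat q_h\approx\bar q$ and $\bE\|\hat P_h\|^2\le C\ln T$, where $\langle x,\bar Px\rangle\ge\mu\|x\|^2$ for all $x$. Let $H\ge(2C\kappa/\mu)\ln^2T$ and $\gamma=\kappa\ln T/H$. Then, for large $T$, the recursion $x_{h+1}=x_h+\gamma(\hat q_h-\hat P_hx_h)$ with $x_0=0$ satisfies $x_H\approx x^*:=\bar P^{-1}\bar q$.
\end{lemma}
\begin{proof}
We have $\|x^*\|\le\|\bar q\|/\mu$ and $\gamma C\ln T\le\mu/2$. For large $T$, also $\|\bE\hat P_h-\bar P\|\le\mu/4$. Hence, for every fixed $x$,
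\begin{equation}\label{e:contract}
\bE\|(I-\gamma\hat P_h)x\|^2\le\big(1-\tfrac32\gamma\mu+\gamma^2C\ln T\big)\|x\|^2\le e^{-\gamma\mu}\|x\|^2.
\end{equation}
As $x_h$ is independent of $\hat P_h$, Minkowski's inequality gives $\|x_{h+1}\|_{L^2}\le\|x_h\|_{L^2}+\gamma\|\hat q_h\|_{L^2}$. Since $\gamma H=\kappa\ln T$, it follows that $\|x_H\|_{L^2}=\tO(1)$. Independence also gives
\[
\bE x_{h+1}-x^*=(I-\gamma\bE\hat P_h)(\bE x_h-x^*)+\gamma\,\bE[\hat q_h-\hat P_hx^*].
\]
By~\eqref{e:contract} and Jensen's inequality, $I-\gamma\bE\hat P_h$ contracts by the factor $e^{-\gamma\mu/2}$. Thus
\[
\|\bE x_H-x^*\|\le e^{-\gamma\mu H/2}\|x^*\|+\gamma H\cdot\tO(T^{-1/2})=\tO(T^{-1/2}).\qedhere
\]
\end{proof}

\paragraph{Step 3. The actor's step:}

\begin{lemma}\label{lem:step}
We have $w_k\approx w^\circ$ for a vector $w^\circ$ with $\|w^\circ-w^*_{\theta,\lambda}\|=\cO(\sqrt{\epsap})$.
\end{lemma}
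\begin{proof}
For $\xi=[\eta;\zeta]$, Assumption~\ref{a:feature} and the condition on $c_\gamma$ give
\[
\xi^\top\bE_\theta[P]\,\xi\ge c_\gamma\eta^2-|\eta|\|\zeta\|+\mu_\phi\|\zeta\|^2\ge\tfrac12\mu_\phi\|\xi\|^2.
\]
So, for $C_0$ large enough, Lemmas~\ref{lem:mlmc} and~\ref{lem:linear} give $\xi_u\approx\xi^*_u:=\bE_\theta[P]^{-1}\bE_\theta[q_u]$. Let $W_u$ result from $H$ steps $W\leftarrow W+\gamma_w(\hat B_{u,h}-\hat F_hW)$, started at $0$. The same lemmas give $W_u\approx F(\theta)^{-1}\bE_\theta[B_u]$. By linearity of~\eqref{e:npg},
\[
w_k=\sum_u\hat p_u\,W_u\,[1;\xi_u].
\]
The three factors in each term come from disjoint sets of trajectories, so they are independent. Hence
\[
w_k\approx w^\circ:=F(\theta)^{-1}\sum_up_u\,\bE_\theta[B_u]\,[1;\xi^*_u].
\]

It remains to compare this with $w^*_{\theta,\lambda}=F(\theta)^{-1}\sum_up_u\nabla_\theta J^\theta_u$. Fix $u$ and put
\[
e_\zeta(z):=V^\theta_u(s)-V^\theta_u(s')-(\phi(s)-\phi(s'))^\top\zeta.
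\]
The definition of $\xi^*_u$ and the Bellman equation give $\xi^*_u=[J^\theta_u;\zeta^*]$ with $\bE_\theta[\phi(s)e_{\zeta^*}]=0$. The minimizer $\zeta$ in Assumption~\ref{a:app} has $\bE_\theta|e_\zeta|\le2\sqrt{2\epsap}$. Since $D(\zeta^*-\zeta)=\bE_\theta[\phi(s)e_\zeta]$, we get $\|\zeta^*-\zeta\|\le2\sqrt{2\epsap}/\mu_\phi$, and so $\bE_\theta|e_{\zeta^*}|=\cO(\sqrt{\epsap})$. By the policy gradient theorem,
\[
\bE_\theta[B_u]\,[1;\xi^*_u]-\nabla_\theta J^\theta_u=\bE_\theta[\psi_\theta e_{\zeta^*}]=\cO(\sqrt{\epsap}).
\]
The claim follows, as the $p_u$ are bounded and $F(\theta)\succeq\mu_FI$.
\end{proof}

\paragraph{Step 4. Outer loop:}
Fix $\lambda\in\{0,2/\delta\}$. We add a dual term to the potential of~\cite{akl}:
\[
\Gamma_k:=-\bE_{\piS}[\ln\pi_{\theta_k}(a|s)]+\tfrac12(\lambda_k-\lambda)^2\ge0.
\]
The score is Lipschitz on the convex set $\Theta$, projection is nonexpansive, and $\alpha=\beta$. Therefore
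\[
\frac{\Gamma_k-\Gamma_{k+1}}{\alpha}\ge\bE_{\piS}[\psi_{\theta_k}]^\top w_k+(\lambda_k-\lambda)g_k-\frac\alpha2\big(G_2\|w_k\|^2+g_k^2\big).
\]
Take the expectation $\bE_k$ given the history. By Lemmas~\ref{lem:mlmc} and~\ref{lem:step}, at a cost of $\cO(\sqrt{\epsap})+\tO(T^{-1/2})$ we may drop the last term and replace $(w_k,g_k)$ by $(w^*_{\theta_k,\lambda_k},g^{\theta_k})$. Lemma~\ref{lem:domination} at $(\theta_k,\lambda_k)$ then gives
\[
\frac{\bE_k[\Gamma_k-\Gamma_{k+1}]}{\alpha}\ge f^*-\cL(\theta_k,\lambda)-\sqrt{\cE(\theta_k,\lambda_k)}-\cO(\sqrt{\epsap})-\tO(T^{-1/2}).
\]
Take expectations and average over $k$. The left side telescopes to at most $\Gamma_0/\sqrt T$, so
\[
f^*-\frac1K\sum_{k=0}^{K-1}\bE[\cL(\theta_k,\lambda)]\le R.
\]
For $\lambda=0$ this is the objective bound. For $\lambda=2/\delta$, Lemma~\ref{lem:violation} applied to a uniformly chosen iterate gives the constraint bound.\qed

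\section{The example for Remark~\ref{rem:bias}}\label{app:example}

Take two states, with the next state always uniform, and features $\phi=\pm1/\sqrt2$. There are four actions $0,1,2,3$ and one reward, $r(s,a)=\mathbf 1_{\{a=0\}}$. Let $f$ be the identity, $g\equiv1$ and $\delta=1/2$. For $\theta\in\bR$, put $b(\theta):=(3+\tanh\theta)/8\in(1/4,1/2)$ and
\[
\pi_\theta(0|s)=b(\theta),\qquad
\pi_\theta(j|s)=(1-b(\theta))\,\frac{2+\cos(\theta+2\pi j/3)}{6}\quad(j=1,2,3).
\]
The scores are bounded and Lipschitz. The choice among actions $1,2,3$ alone contributes Fisher information at least $\frac12\cdot\frac1{18}\sum_j\sin^2(\theta+2\pi j/3)=\frac1{24}$. Also $\mu_\phi=1/2$, and $V^\theta_r=0$ solves the Bellman equation. So all assumptions other than Assumption~\ref{a:bias} hold, with $\epsap$ arbitrarily small.

The optimal policy always plays action $0$. Its advantage $1-b$ and its score $b'/b\ne0$ do not depend on the state. Hence $\min_w\bE_{\piS}[(A^{\theta,\lambda}-\psi_\theta w)^2]=0$. The quadratic loss displayed in~\cite{source} vanishes at $w=0$, so its minimum is also at most $0$. With either loss, the version of the assumption with a minimum holds for every $\epsb>0$. Yet $f^*-f^\theta>1/2$ for every $\theta$.

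\end{document}
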